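\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Hz}{H^{2,2}_0}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Domains for the First Buckling Eigenvalue:
A Short Proof of Existence and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Stollenwerk's theorem on clamped plates of given
measure with least buckling load: an optimal domain exists, its eigenfunction
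has a Lipschitz gradient, the volume constraint can be replaced by a penalty
term, and the free boundary is nondegenerate. The bound on the second
derivatives is read off from a linear Schauder estimate at one well-chosen
radius. It requires no preliminary H\"older or BMO estimate and no nonlinear
iteration, and it holds up to the boundary of the container. The proof works
in every dimension.
\end{abstract}

\section{Introduction}

By the theorem of Faber and Krahn, which settled a conjecture of Lord
Rayleigh, the ball has the lowest Dirichlet eigenvalue among all domains of
the same measure. G.~P\'olya and G.~Szeg\H{o} \cite{PS} conjectured the same
for the buckling load of a clamped plate $\Omega\subset\R^n$,
\[
 \Lambda(\Omega):=\inf_{v\in\Hz(\Omega)\setminus\{0\}}\J(v),
 \qquad
 \J(v):=\frac{\int\abs{\Delta v}^2\,dx}{\int\abs{\nabla v}^2\,dx}.
\]
Szeg\H{o} proved this when the eigenfunction has one sign. H.\,F.~Weinberger
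and B.~Willms showed that a smooth, simply connected optimal domain in the
plane is a disk (see \cite{AB}). Their argument raises the questions of
existence and regularity.

M.\,S.~Ashbaugh and D.~Bucur \cite{AB} obtained an optimal domain among simply
connected plane sets. K.~Stollenwerk \cite{St16} considered all open subsets
of a large ball for $n\in\{2,3\}$. Her results, which include a $C^{1,1}$ bound
for the eigenfunction, are the subject of this note. She later treated
existence in all dimensions \cite{St21a}, also without a container
\cite{St21b}. J.~Lamboley and M.~Nahon \cite{LN} analysed the free boundary in
the plane and questioned the original argument for the $C^{1,1}$ bound.
G.~De~Philippis, J.~Hirsch and M.~Nahon \cite{DHN} then proved optimal interior
regularity for a large class of Bernoulli problems, including the fourth order
one, with applications to shape optimization. Finally, recent preprints of
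G.~Dai, Y.~Sun and Y.~Zhang \cite{DSZ1,DSZ2}, following an announcement of
Tang and Zhang for $n=2$, prove the P\'olya--Szeg\H{o} conjecture itself. This
stronger result rests on a calibration and on long estimates for Bessel
functions. We use none of these results, and we do not identify the optimal
domain.

We work in the setting of \cite{St16}, but allow any $n\geq2$. Let
$B=B_R(0)$ and $0<\omega_0<\abs{B}$. Functions in $\Hz(B)$ are extended by
zero, $\O(v):=\{v\neq0\}$, and $\norm{\cdot}$ is the norm of $L^2(\R^n)$. The
constrained problem is
\begin{equation}\tag{$P$}\label{P}
 \boxed{\ \text{minimize } \J(v) \text{ over } v\in\Hz(B)
 \text{ with } \abs{\O(v)}=\omega_0.\ }
\end{equation}
With $f_\eps(s):=\eps^{-1}\max\{s-\omega_0,0\}$ for $\eps>0$, the penalized
problem is
\begin{equation}\tag{$P_\eps$}\label{Pe}
 \boxed{\ \text{minimize } \J(v)+f_\eps(\abs{\O(v)})
 \text{ over } v\in\Hz(B)\setminus\{0\}.\ }
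\end{equation}
All minimizers are normalized by $\norm{\nabla u}=1$. We write $\Lambda_*$ for
the buckling load of a ball of measure one. The letters $c$ and $C$ denote
positive constants which depend only on $n$.

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(a)] For every $\eps>0$ the problem \eqref{Pe} has a solution, and every
solution $u$ satisfies $\abs{\O(u)}\geq\omega_0$.
\item[(b)] Every solution $u$ of \eqref{Pe} belongs to $C^{1,1}(\overline B)$,
and $\abs{D^2u}\leq C\omega_0^{-1/2-1/n}$ almost everywhere. In particular, the
bound depends neither on $\eps$ nor on $B$.
\item[(c)] If $\eps<\eps_0:=n\,\omega_0^{1+2/n}/(2\Lambda_*)$, then \eqref{P}
and \eqref{Pe} have the same solutions. For each of them,
$\Omega(u):=\{\abs{u}+\abs{\nabla u}>0\}$ is a connected open subset of $B$ of
measure $\omega_0$, $u\in\Hz(\Omega(u))$, and
\begin{equation}\label{optimal}
 \Lambda(\Omega(u))=\J(u)\leq\Lambda(G)
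\end{equation}
for all open $G\subset B$ with $0<\abs{G}\leq\omega_0$.
\item[(d)] There are $R_0,r_1,c_1>0$, depending only on $n$ and $\omega_0$,
with the following property. If $R\geq R_0$ and $u$ solves \eqref{P}, then
\[
 \sup_{B_r(x)}\abs{\nabla u}\geq c_1r,\quad
 \abs{\Omega(u)\cap B_r(x)}\geq c_1\abs{B_r}
 \qquad\text{for } x\in\partial\Omega(u),\ 0<r\leq r_1.
\]
Moreover, $\abs{\partial\Omega(u)}=0$, $\diam\Omega(u)<R_0$, and
\eqref{optimal} holds for all open $G\subset\R^n$ with $0<\abs{G}\leq\omega_0$.
\end{itemize}
\end{theorem}

The condition $R\geq R_0$ is the standing assumption $\omega_0\ll\abs{B}$ of
\cite{St16}. That paper also contains supplementary results on the sign and
the super- or subharmonicity of $\Delta u+\Lambda u$, which we do not discuss.

The difficult part is (b). The route taken in \cite{St16} leads from
$C^{1,\alpha}$ estimates to a bound for $\Delta u$, and from there to a bound
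for $D^2u$. The work closest to ours is \cite{DHN}, and we share two
ingredients with it. The error made in replacing $u$ locally by a solution of
the linear equation is controlled by the measure of the zero set $Z$ of $u$,
as in \cite{AC}, and $D^2u$ vanishes almost everywhere on $Z$. In \cite{DHN}
these facts first give a BMO estimate and then a dichotomy: either the mean of
$D^2u$ is bounded, or the density of $Z$ drops at the next scale. The dichotomy
is iterated together with recursions for the mean and the oscillation, and the
proof ends with a Lebesgue point argument near the free boundary. Such
dichotomies were used earlier for obstacle problems \cite{ALS,FS}.

Our observation is that these steps can be omitted. Roughly, let $m$ be the
maximum of $r^{-n-1}\abs{Z\cap B_r(x)}$ over $r$. Linear theory gives a
matrix $A$ with
\[
 \int_{B\cap B_r(x)}\abs{D^2u-A}^2\,dy\leq C\,m\,r^{n+1}.
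\]
At the maximizing radius the left side is at least $\abs{A}^2m\,r^{n+1}$, so
$\abs{A}^2\leq C$. We prove the linear estimate by the telescoping argument
familiar from Schauder theory (see \cite{Wa}). It covers points near
$\partial B$ and the lower order term without extra work.

The remaining parts use known devices. Analyticity and dilation appear in
\cite{St16}; here they reduce (a) and the equivalence in (c) to the study of a
function of one variable. For (d) we use the usual cut-off competitor
\cite{St16,LN,DHN} and a linear volume term, as in \cite{Bu}. An extremal
radius again takes the place of an iteration.

\section{Existence of Minimizers}

In this section we solve the constrained problem for every volume and deduce
part~(a).

Recall that $\norm{D^2v}=\norm{\Delta v}$ for $v\in\Hz(B)$, and that $\nabla v$
and $D^2v$ vanish almost everywhere on $\{v=0\}$. The Sobolev inequality
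$\norm{g}\leq C\norm{\nabla g}_{L^{2n/(n+2)}}$ and H\"older's inequality
therefore give
\begin{equation}\label{poincare}
 \norm{v}\leq C\abs{\O(v)}^{1/n}\norm{\nabla v},\qquad
 \norm{\nabla v}\leq C\abs{\O(v)}^{1/n}\norm{D^2v}.
\end{equation}
For $0<\omega\leq\abs{B}$ let
\[
 \lambda(\omega):=\inf\{\J(v): v\in\Hz(B),\ 0<\abs{\O(v)}\leq\omega\}.
\]
A function attaining this infimum is called an \emph{$\omega$-minimizer}.

\begin{lemma}\label{existence}
An $\omega$-minimizer exists, and every $\omega$-minimizer $u$ satisfies
$\abs{\O(u)}=\omega$. In particular, $\lambda$ is strictly decreasing, and the
solutions of \eqref{P} are the $\omega_0$-minimizers.
\end{lemma}

\begin{proof}
A normalized minimizing sequence has a subsequence which converges weakly in
$\Hz(B)$, strongly in $H^{1,2}(B)$ and almost everywhere. Its limit $u$
satisfies $\norm{\nabla u}=1$, $\J(u)\leq\lambda(\omega)$ and, by Fatou's lemma,
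$\abs{\O(u)}\leq\omega$.

Suppose that an $\omega$-minimizer has $\abs{\O(u)}<\omega$. Then all
perturbations supported in sufficiently small balls are admissible, so
$\Delta^2u+\lambda(\omega)\Delta u=0$ in $B$. Hence $u$ is real analytic in $B$.
As it vanishes on a set of positive measure, $u\equiv0$, which is impossible.
\end{proof}

\begin{lemma}\label{scaling}
For $0<\omega\leq\omega'\leq\abs{B}$ we have
$c\,\omega^{-2/n}\leq\lambda(\omega)\leq\Lambda_*\omega^{-2/n}$ and
\[
 0\leq\lambda(\omega)-\lambda(\omega')
 \leq\frac{2\Lambda_*}{n\,\omega^{1+2/n}}\,(\omega'-\omega).
\]
\end{lemma}

\begin{proof}
The lower bound on $\lambda(\omega)$ follows from \eqref{poincare}. The upper
bound holds because $B$ contains a ball of measure $\omega$. If $v$ is an
$\omega'$-minimizer and $t:=\omega'/\omega\geq1$, then $v(t^{1/n}\,\cdot)$ is
admissible for $\lambda(\omega)$. Thus
$\lambda(\omega')\geq t^{-2/n}\lambda(\omega)
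\geq\bigl(1-\frac2n(t-1)\bigr)\lambda(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{existence}, the solutions of \eqref{Pe} are exactly the
$\omega$-minimizers for those $\omega$ which minimize $\lambda+f_\eps$ on
$(0,\abs{B}]$. This function is strictly decreasing on $(0,\omega_0]$, and it
is continuous by Lemma \ref{scaling}. So it attains its minimum, and does so
only in $[\omega_0,\abs{B}]$.
\end{proof}

\section{\texorpdfstring{$C^{1,1}$}{C1,1} Regularity}

By the preceding proof, Theorem \ref{main}(b) is contained in the following
statement.

\begin{theorem}\label{regularity}
Every $\omega$-minimizer $u$ belongs to $C^{1,1}(\R^n)$, and
$\abs{D^2u}\leq C\omega^{-1/2-1/n}$ almost everywhere.
\end{theorem}

After dilating $B$ and $u$ and renormalizing, we may assume throughout this
section that $\omega=1$. Then $\abs{B}\geq1$ and
$\Lambda:=\norm{D^2u}^2=\lambda(1)\leq\Lambda_*$. We set $Z:=B\setminus\O(u)$ and
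\[
 Q(v,w):=\int_B(\Delta v\,\Delta w-\Lambda\,\nabla v\cdot\nabla w)\,dx,
\]
so that $Q(u,u)=0$. We say that $g\in\Hz(B)$ is a \emph{solution in} an open
set $U\subset B$ if $Q(g,\varphi)=0$ for all $\varphi\in\Hz(U)$. Using
\eqref{poincare}, we fix $r_0=r_0(n)>0$ so small that $\abs{B_{r_0}}\leq1$,
$\Lambda_*r_0^2\leq1$ and
\begin{equation}\label{coercive}
 Q(w,w)\geq\tfrac12\norm{D^2w}^2
 \qquad\text{for } w\in\Hz(B) \text{ with } \abs{\O(w)}\leq\abs{B_{r_0}}.
\end{equation}

We need the classical interior and boundary estimate for the linear Dirichlet
problem \cite[Sections 6 and 9]{Ag}. If $x\in B$, $r\leq r_0$, and $g\in\Hz(B)$
is a solution in $B\cap B_r(x)$, then $g$ is smooth there and
\begin{equation}\label{elliptic}
 \sup_{B\cap B_{r/2}(x)}\bigl(\abs{D^2g}+r\abs{D^3g}\bigr)
 \leq Cr^{-n/2}\bigl(\norm{D^2g}+r^{-1}\norm{\nabla g}+r^{-2}\norm{g}\bigr).
\end{equation}
This is the local $H^{k,2}$ estimate followed by Sobolev's embedding. The
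constant depends only on $n$: after scaling to $r=1$, the container is a ball
of radius at least one, and the coefficient of the lower order term lies in
$[0,1]$.

Now fix $x\in B$ and put $r_k:=2^{-k}r_0$ and $U_k:=B\cap B_{r_k}(x)$. The next
lemma is the only step in which $u$ is compared with a local competitor.

\begin{lemma}\label{replacement}
For each $k\geq0$ there is $w_k\in\Hz(U_k)$ such that $u-w_k$ is a solution in
$U_k$ and $\norm{D^2w_k}^2\leq C\abs{Z\cap U_k}$.
\end{lemma}

\begin{proof}
By \eqref{coercive} and the Lax--Milgram lemma there is $w=w_k\in\Hz(U_k)$ with
$Q(w,\varphi)=Q(u,\varphi)$ for all $\varphi\in\Hz(U_k)$. Taking $\varphi=w$
gives $\norm{D^2w}\leq C$. Hence $h:=u-w$ satisfies $\norm{\nabla h}\leq C$, and
$Q(h,h)=-Q(w,w)$. Since $\abs{\O(h)}\leq\omega':=1+\abs{Z\cap U_k}\leq\abs{B}$,
Lemma~\ref{scaling} yields
\[
 \tfrac12\norm{D^2w}^2\leq-Q(h,h)
 \leq\bigl(\lambda(1)-\lambda(\omega')\bigr)\norm{\nabla h}^2
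 \leq C\abs{Z\cap U_k}.\qedhere
\]
\end{proof}

The second lemma is the linear Schauder estimate. Its constants do not depend
on $x$, $N$ or $m$.

\begin{lemma}\label{schauder}
Let $N\geq0$ and $m\geq1$ be such that
\begin{equation}\label{growth}
 \abs{Z\cap U_k}\leq m\,r_k^{n+1}\qquad\text{for } k=0,\dots,N.
\end{equation}
Then there is a matrix $A$ with $\abs{A}^2\leq Cm$ and
\begin{equation}\label{excess}
 \int_{U_l}\abs{D^2u-A}^2\,dy\leq C\,m\,r_l^{n+1}\qquad\text{for } l=0,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Set $w_{-1}:=u$. By Lemma \ref{replacement}, and because $m\geq1$,
\begin{equation}\label{wk}
 \norm{D^2w_k}^2\leq C\,m\,r_k^{n+1}\qquad\text{for } k=-1,\dots,N.
\end{equation}
For $0\leq k\leq N$ the function $g_k:=w_{k-1}-w_k=(u-w_k)-(u-w_{k-1})$ is a
solution in $U_k$, and $\abs{\O(g_k)}\leq Cr_k^n$. So \eqref{elliptic},
\eqref{poincare} and \eqref{wk} give
\[
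 \abs{D^2g_k}\leq C\sqrt{m\,r_k},\qquad
 \abs{D^3g_k}\leq C\sqrt{m/r_k}\qquad\text{in } U_{k+1}.
\]
Let $A:=\sum_{k=0}^ND^2g_k(x)$. Then $\abs{A}\leq C\sqrt m$. Since
$u=w_{l-1}+\sum_{k=0}^{l-1}g_k$ and $U_l$ is convex, almost every $y\in U_l$
satisfies
\begin{align*}
 \abs{D^2u(y)-A-D^2w_{l-1}(y)}
 &\leq\sum_{k=0}^{l-1}\abs{D^2g_k(y)-D^2g_k(x)}+\sum_{k=l}^N\abs{D^2g_k(x)}\\
 &\leq C\sqrt m\,\Bigl(r_l\sum_{k=0}^{l-1}r_k^{-1/2}
   +\sum_{k=l}^Nr_k^{1/2}\Bigr)
 \leq C\sqrt{m\,r_l}.
\end{align*}
Squaring, integrating over $U_l$ and using \eqref{wk}, we obtain
\eqref{excess}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regularity}]
Given $N$, let $m\geq1$ be the \emph{smallest} number satisfying
\eqref{growth}, and take $A$ from Lemma \ref{schauder}. If $m=1$, then
$\abs{A}\leq C$. If $m>1$, then \eqref{growth} is an equality for some index
$l$. As $D^2u=0$ almost everywhere on $Z$,
\[
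 \abs{A}^2\,m\,r_l^{n+1}=\int_{Z\cap U_l}\abs{D^2u-A}^2\,dy
 \leq C\,m\,r_l^{n+1},
\]
and again $\abs{A}\leq C$. The trivial bound $\abs{Z\cap U_k}\leq\abs{B_{r_k}}$
shows that $m\leq C/r_N$. Hence \eqref{excess} with $l=N$ gives
\[
 \int_{U_N}\abs{D^2u}^2\,dy\leq Cr_N^n.
\]
This holds for all $x\in B$ and all $N$. By Lebesgue's differentiation theorem,
$\abs{D^2u}\leq C$ almost everywhere in $B$. Since $u\in H^{2,2}(\R^n)$
vanishes outside $B$, the theorem follows.
\end{proof}

\section{Equivalence of the Two Problems}

We first pass from a minimizing function to a domain, and then prove
part~(c). Let $u$ be an $\omega$-minimizer. By Theorem \ref{regularity}, the
set $\Omega=\Omega(u)=\{\abs{u}+\abs{\nabla u}>0\}$ is open and contained in
$B$. It differs from $\O(u)$ by a null set. With $L:=\norm{D^2u}_{L^\infty}$
and $d(y):=\dist(y,\R^n\setminus\Omega)$ we have
\begin{equation}\label{distance}
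 \abs{\nabla u}\leq L\,d,\qquad\abs{u}\leq L\,d^2.
\end{equation}

\begin{lemma}\label{domain}
The set $\Omega$ is connected, and $u\in\Hz(\Omega)$.
\end{lemma}

\begin{proof}
Let $V$ be a component of $\Omega$. For $0<\delta<1$ choose
$\eta_\delta\in C_c^\infty(V)$ with $\eta_\delta=1$ on $V\cap\{d\geq\delta\}$
and $\abs{D^j\eta_\delta}\leq C\delta^{-j}$ for $j=0,1,2$. By \eqref{distance},
the function $(1-\eta_\delta)u$ and its derivatives up to order two are bounded
in $V$, uniformly in $\delta$. They vanish where $d>\delta$, and
$\abs{V\cap\{d\leq\delta\}}\to0$. Hence $\eta_\delta u\to u$ in $H^{2,2}(V)$,
that is, $u_1:=u\chi_V\in\Hz(V)$.

Suppose $V\neq\Omega$ and put $u_2:=u-u_1$. Then $0<\abs{\O(u_i)}<\omega$, so
$\J(u_i)>\lambda(\omega)$ for $i=1,2$ by Lemma \ref{existence}. This is
impossible, because $\J(u)=\lambda(\omega)$ is a convex combination of
$\J(u_1)$ and $\J(u_2)$.
\end{proof}

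\begin{proof}[Proof of Theorem \ref{main}(c)]
By Lemma \ref{scaling}, $\lambda$ has Lipschitz constant at most $1/\eps_0$ on
$[\omega_0,\abs{B}]$. For $\eps<\eps_0$ the function $\lambda+f_\eps$ is
therefore strictly increasing there, and $\omega_0$ is its only minimum point.
So the solutions of both problems are the $\omega_0$-minimizers. For such a
function $u$, Lemma \ref{domain} gives
$\Lambda(\Omega(u))\leq\J(u)=\lambda(\omega_0)\leq\Lambda(G)$. The choice
$G=\Omega(u)$ shows that the first inequality is an equality.
\end{proof}

\section{Properties of the Free Boundary}

Lower bounds for $u$ require a functional which gains when the support
shrinks. We use
\[
 \I(v):=\J(v)+\abs{\O(v)}
\]
and return to \eqref{P} at the end by a dilation. Let $R\geq1$. By Lemma
\ref{scaling}, $\lambda(\omega)+\omega$ attains its minimum on $(0,\abs{B_R}]$,
and this minimum is at most $C$. Hence $\I$ has a minimizer in
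$\Hz(B_R)\setminus\{0\}$, and every minimizer $u$ is an $\omega$-minimizer with
$c\leq\omega\leq C$ and $\J(u)\leq C$. In particular $d\leq C$. Theorem
\ref{regularity} and \eqref{distance} now give $L\leq C$ and
$\abs{\nabla u}\leq C$. None of these bounds depends on $R$.

\begin{lemma}\label{density}
There are $r_*>0$ and $\rho\geq1$, depending only on $n$, such that for every
$R\geq1$ and every minimizer $u$ of $\I$ in $\Hz(B_R)\setminus\{0\}$, the set
$\Omega=\Omega(u)$ satisfies
\[
 \sup_{B_r(x)}\abs{\nabla u}\geq cr,\quad
 \abs{\Omega\cap B_r(x)}\geq c\abs{B_r}
 \qquad\text{for } x\in\partial\Omega,\ 0<r\leq r_*,
\]
as well as $\abs{\partial\Omega}=0$ and $\diam\Omega<\rho$.
\end{lemma}

\begin{proof}
Choose $r_*\leq1$ so small that the bound $\abs{\nabla u}\leq C$ implies
$\int_{B_{r_*}(x)}\abs{\nabla u}^2\,dy\leq\frac12$ for all $x$. For
$x\in\overline\Omega$ and $r\leq r_*$ set
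\[
 \theta(r):=\frac{\abs{\Omega\cap B_r(x)}}{\abs{B_r}},\qquad
 S:=\sup_{B_{r/2}(x)}\Bigl(\frac{\abs{\nabla u}}{r}+\frac{\abs{u}}{r^2}\Bigr).
\]
Let $v:=\eta u$, where $\eta$ is smooth, $0\leq\eta\leq1$, $\eta=0$ in
$B_{r/4}(x)$, $\eta=1$ outside $B_{r/2}(x)$, and $\abs{D^j\eta}\leq Cr^{-j}$ for
$j=1,2$. Then $\norm{\nabla v}^2\geq\frac12$ and
$\abs{\Delta v}\leq\abs{\Delta u}+CS$. Since $L\leq C$, we get
\[
 \norm{\Delta v}^2\leq\J(u)+C(S+S^2)\abs{\Omega\cap B_r(x)},\qquad
 \norm{\nabla v}^2\geq1-S^2\abs{\Omega\cap B_r(x)}.
\]
From $\I(u)\leq\I(v)$ we obtain
\[
 \abs{\Omega\cap B_{r/4}(x)}\leq\J(v)-\J(u)
 \leq2\bigl(\norm{\Delta v}^2-\J(u)\norm{\nabla v}^2\bigr),
\]
and therefore
\begin{equation}\label{cutoff}
 \theta(r/4)\leq C(S+S^2)\,\theta(r).
\end{equation}

Let $x\in\Omega$. Then $\theta$ is positive, continuous and equal to $1$ near
$0$, so it attains its minimum on $(0,r_*]$ at some $r$. At this radius,
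\eqref{cutoff} forces $S\geq c$. For $y\in B_{r/2}(x)$, the ball around $y$ of
radius $\min\{d(y),r/2\}$ lies in $\Omega\cap B_r(x)$. So either
$\theta(r)\geq2^{-n}$, or $d\leq\theta(r)^{1/n}r$ in $B_{r/2}(x)$. In the second
case \eqref{distance} gives $c\leq S\leq2L\,\theta(r)^{1/n}$. In both cases
$\theta\geq c$ on $(0,r_*]$. By continuity in $x$, this bound holds for all
$x\in\overline\Omega$.

Now let $x\in\partial\Omega$. As $c\leq\theta\leq1$, \eqref{cutoff} gives
$S\geq c$ for every $r\leq r_*$. Since $u(x)=0$, we have
$rS\leq2\sup_{B_r(x)}\abs{\nabla u}$, which proves the lower bound for the
gradient. The set $\Omega$ has density zero at almost every point of its
complement, but at no point of $\partial\Omega$. Hence
$\abs{\partial\Omega}=0$.

Finally, suppose $\diam\Omega>2jr_*$ for an integer $j$. Being connected,
$\Omega$ contains points $x_0,\dots,x_j$ with $\abs{x_i-x_0}=2ir_*$. The balls
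$B_{r_*}(x_i)$ are disjoint, so $c\,(j+1)\abs{B_{r_*}}\leq\abs{\Omega}\leq C$.
This bounds $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
Fix, once for each $n$, a minimizer $u_*$ of $\I$ in
$\Hz(B_\rho)\setminus\{0\}$. By Lemma \ref{density}, a minimizer in any larger
ball can be translated into $B_\rho$. Thus $u_*$ minimizes $\I$ among all
nonzero functions in $H^{2,2}(\R^n)$ with compact support.

Put $s:=(\omega_0/\abs{\O(u_*)})^{1/n}$ and $R_0:=s\rho$. Let $R\geq R_0$ and
let $u$ solve \eqref{P}. Since $u_*(\cdot/s)$ is admissible for \eqref{P}, the
function $\tilde u:=s^{n/2-1}u(s\,\cdot)$ satisfies
\[
 \norm{\nabla\tilde u}=1,\qquad\J(\tilde u)\leq\J(u_*),\qquad
 \abs{\O(\tilde u)}=\abs{\O(u_*)}.
\]
So $\tilde u$ minimizes $\I$ as well. Lemma \ref{density} applies to
$\tilde u$, and scaling back gives the assertions on $\partial\Omega(u)$ and on
the diameter. If $G\subset\R^n$ is open, $\abs{G}\leq\omega_0$ and
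$v\in C_c^\infty(G)\setminus\{0\}$, then $\I(\tilde u)\leq\I(v(s\,\cdot))$
implies $\J(u)\leq\J(v)$. Taking the infimum over $v$ proves \eqref{optimal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} S.~Agmon, \emph{Lectures on Elliptic Boundary Value Problems},
Van Nostrand, Princeton, 1965.

\bibitem{AC} H.\,W.~Alt and L.\,A.~Caffarelli, Existence and regularity for a
minimum problem with free boundary, \emph{J. Reine Angew. Math.} 325 (1981),
105--144.

\bibitem{ALS} J.~Andersson, E.~Lindgren and H.~Shahgholian, Optimal regularity
for the no-sign obstacle problem, \emph{Comm. Pure Appl. Math.} 66 (2013),
245--262.

\bibitem{AB} M.\,S.~Ashbaugh and D.~Bucur, On the isoperimetric inequality for
the buckling of a clamped plate, \emph{Z. Angew. Math. Phys.} 54 (2003),
756--770.

\bibitem{Bu} D.~Bucur, Minimization of the $k$-th eigenvalue of the Dirichlet
Laplacian, \emph{Arch. Ration. Mech. Anal.} 206 (2012), 1073--1083.

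\bibitem{DSZ1} G.~Dai, Y.~Sun and Y.~Zhang, Proof of the P\'olya--Szeg\H{o}
conjecture up to dimension 47, arXiv:2611.15243.

\bibitem{DSZ2} G.~Dai, Y.~Sun and Y.~Zhang, The P\'olya--Szeg\H{o} buckling
conjecture in dimensions forty-eight and above, arXiv:2612.19973.

\bibitem{DHN} G.~De~Philippis, J.~Hirsch and M.~Nahon, Optimal regularity for
vectorial, higher order and non-minimizing Bernoulli problems,
arXiv:2609.12180.

\bibitem{FS} A.~Figalli and H.~Shahgholian, A general class of free boundary
problems for fully nonlinear elliptic equations, \emph{Arch. Ration. Mech.
Anal.} 213 (2014), 269--286.

\bibitem{LN} J.~Lamboley and M.~Nahon, Boundary regularity of a fourth order
Alt--Caffarelli problem and applications to the minimization of the critical
buckling load, arXiv:2512.18626.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Isoperimetric Inequalities in
Mathematical Physics}, Princeton University Press, 1951.

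\bibitem{St16} K.~Stollenwerk, Optimal shape of a domain which minimizes the
first buckling eigenvalue, \emph{Calc. Var. Partial Differential Equations} 55
(2016); arXiv:1512.07649.

\bibitem{St21a} K.~Stollenwerk, Existence of an optimal domain for the buckling
load of a clamped plate with prescribed volume, \emph{Ann. Mat. Pura Appl.},
doi:10.1007/s10231-021-01175-6; arXiv:2110.07299.

\bibitem{St21b} K.~Stollenwerk, On the optimal domain for minimizing the
buckling load of a clamped plate, arXiv:2110.02545.

\bibitem{Wa} X.-J.~Wang, Schauder estimates for elliptic and parabolic
equations, \emph{Chinese Ann. Math. Ser. B} 27 (2006), 637--642.

\end{thebibliography}
\end{document}
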